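\documentclass[11pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\Om{\Omega}
\def\Mc{\mathcal{M}}
\def\Tc{\mathcal{T}}
\def\Jc{\mathcal{J}}
\def\Sc{\mathcal{S}}
\def\Kc{\mathcal{K}}
\def\d{\,\mathrm{d}}
\def\id{\mathrm{id}}
\def\ve{\varepsilon}
\def\<{\langle}
\def\>{\rangle}

\title[Acute cones and cycle skipping]{Acute cones and the absence of cycle skipping for L1 optimal transport in a layered reflection model}
\author{Claude}
\date{Autonomous unpublished manuscript}

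\begin{document}

\begin{abstract}
Todeschi, M\'etivier and Mirebeau compare signed seismic signals by lifting them into a cone $C\subseteq C^*$ and solving a vector valued $L^1$ transport problem. We prove that this removes cycle skipping globally in a classical model of reflection seismology, where both the velocity and the reflectivity are unknown. The model is layered, keeps only primary reflections of offset independent strength, absorbs the wavelet into the reflectivity, and has hyperbolic or, more generally, two-parameter moveout. Traces are compared one by one. For exact data, the balanced misfit, minimized over the reflectivity, decreases strictly along the segment from any admissible moveout that does not fit the data to the true one. The frequency content and the polarization are arbitrary. The same holds for the one-homogeneous unbalanced misfit, if the total lifted mass is interior to the cone and the penalization is a large enough multiple of the recording time. Among one-homogeneous lifts into a pointed cone, the condition $C\subseteq C^*$ is necessary for this property. For linearly polarized signals we prove a descent inequality with frequency independent constants, which is stable under data errors. We also treat exact plane wave kinematics, when the normal incidence trace carries at least half of the weight.
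\end{abstract}

\maketitle

\section{Introduction}

Full Waveform Inversion (FWI) fits simulated seismograms to recorded ones by local optimization. When the initial velocity is poor, a simulated oscillation may be matched with the wrong recorded one, and the iteration stops at a spurious minimum. This is known as cycle skipping. Misfits based on optimal transport were introduced to prevent it. They are usually justified by their behavior when one known signal is shifted in time. In reflection seismology, however, the signal is itself unknown, and each trace carries a different nonlinear deformation of it. This paper determines when a transport misfit is free of spurious minima in the basic model of this situation.

\subsection{Optimal transport of lifted signals}

Seismograms are signed, so that transport cannot be applied to them directly. One may split them into positive and negative parts \cite{EF}, use the Kantorovich--Rubinstein norm \cite{M16}, or transport their graphs \cite{M18}. Todeschi, M\'etivier and Mirebeau \cite{TMM} apply a pointwise map $L$ with values in a convex cone $C$ of a Euclidean space, and then use an unbalanced $L^1$ transport cost for vector valued measures. Their main example is Pauli's lift
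\begin{equation}\label{eq:pauli}
L(v)=\begin{bmatrix}|v|-v_1&v_2\\ v_2&|v|+v_1\end{bmatrix},\qquad v\in\R^2 .
\end{equation}
They ask the cone to be \emph{acute}, that is $C\subseteq C^*$, on the basis of a computation for two Dirac masses. Their evidence for the absence of cycle skipping is numerical, and they identify the choice of the lift and of the penalization parameter $\lambda$ as the main remaining difficulties.

\subsection{Applications to reflection data}

Rigorous landscape results for transport misfits mostly concern a known waveform. The squared quadratic Wasserstein distance is convex under translations and dilations of a positive signal \cite{EFY,EY}, and Mahankali \cite{Ma} deduced convexity regions for some velocity models with one or two parameters. For transmitted waves, Symes analyzed extended source inversion of a single trace \cite{S21} and the high frequency limit of adaptive waveform inversion \cite{S24}.

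For reflected waves with an unknown reflectivity, the closest result is the theorem of Symes \cite{S99} on the convolutional model of a layered medium with hyperbolic moveout. It states that the stationary points of differential semblance are global minimizers, up to an error that vanishes with the wavelength. Differential semblance builds one image for each offset and penalizes their variation. Stolk and Symes \cite{SS} showed that, in a natural class of quadratic objectives, smoothness essentially forces this form. To our knowledge, no global theorem was available for a transport misfit that fits all the traces with a single unknown reflectivity.

\subsection{Contribution and structure of the paper}

We prove such a theorem for the misfit of \cite{TMM}, applied trace by trace. As in \cite{S99}, the medium is layered, only primary reflections are modeled, and the wavelet is absorbed into the reflectivity. We assume that each reflector has the same strength on all traces. The moveout is described by an unknown function $s$, and $\Jc(s)$ denotes the misfit minimized over the reflectivity. Section \ref{sec:not} gives the definitions.

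In Section \ref{sec:cone} we consider exact data. If the cone is acute, the balanced misfit $\Jc$ decreases strictly along the whole segment from any admissible $s$ that does not fit the data to the true $s_*$ (Theorem \ref{thm:main}). There is no high frequency limit and no closeness assumption. The reflectivity is any integrable vector valued function. The result extends to the one-homogeneous penalization when the total lifted mass is interior to the cone and $\lambda$ is large enough (Theorem \ref{thm:unbal}). For Pauli's lift and zero mean signals, six times the recording time suffices. Conversely, the conclusion fails for every one-homogeneous lift whose cone is pointed but not acute (Proposition \ref{prop:conv}). It also fails without a lift, or when $\lambda$ is a small fraction of the recording time (Example \ref{ex:small}).

In Section \ref{sec:quant} we restrict to linearly polarized signals. We prove a descent inequality whose constants depend only on a stretch bound and on the aperture (Theorem \ref{thm:quant}). It allows for errors in the data, and it covers the quadratic penalization up to an error of order $1/\lambda$. As a consequence, a projected subgradient method reaches the level of these errors from any starting point, at a rate that does not depend on the frequency. Section \ref{sec:plane} removes the moveout approximation for plane waves, when the normal incidence trace has weight at least $1/2$.

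\section{Notations}\label{sec:not}

The recording window $\Om\subset\R$ is a compact interval of length $\ell$, and $V$ is a finite dimensional Euclidean space. For a measure $\alpha$ on $\R$ we write $F_\alpha(t)=\alpha((-\infty,t])$. The quantile function of a positive measure is $Q(m)=\inf\{t:F_\alpha(t)\ge m\}$.

For $\alpha,\nu\in\Mc(\Om;V)$, let $W(\alpha,\nu)$ be the supremum of $\int\<\phi,\alpha-\nu\>$ over all $1$-Lipschitz $\phi:\Om\to V$. It equals $\int_\Om|F_\alpha-F_\nu|\d t$ if $\alpha(\Om)=\nu(\Om)$, and $+\infty$ otherwise. The unbalanced costs, denoted $\Tc^\lambda_{1,q}$ in \cite{TMM}, are
\begin{equation}\label{eq:primal}
\Tc^\lambda_q(\alpha,\nu)=\min_\delta\ W(\alpha,\nu+\delta)+\frac\lambda q\int_\Om|\delta|^q,\qquad q=1,2,
\end{equation}
where $\delta$ is a measure if $q=1$ and an $L^2$ function if $q=2$. With $\phi$ ranging over $1$-Lipschitz functions, Fenchel--Rockafellar duality gives
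\begin{equation}\label{eq:dual}
\Tc_1^\lambda(\alpha,\nu)=\max_{|\phi|\le\lambda}\int\<\phi,\alpha-\nu\>,\qquad
\Tc_2^\lambda(\alpha,\nu)=\max_\phi\int\<\phi,\alpha-\nu\>-\frac1{2\lambda}\int|\phi|^2 ,
\end{equation}
see \cite[Sections 3.2 and 3.3]{TMM}. The proof given there for $q=2$ applies to measures without change. Optimal pairs satisfy $\phi=\lambda\,\mathrm d\delta/\mathrm d|\delta|$, $|\delta|$-a.e., if $q=1$, and $\phi=\lambda\delta$ if $q=2$. We write $\Tc$ for any of the three costs. Each is $1$-Lipschitz in $\alpha$ with respect to $W$. If $\lambda\ge\ell$, then $\Tc_1^\lambda=W$ on measures of equal mass.

A \emph{lift} is a continuous, positively one-homogeneous map $L:\R^n\to V$ such that some linear form is positive on $L(\R^n\setminus\{0\})$. The finite sums of values of $L$ form a closed pointed convex cone $C$, and there is a constant $K_C$ such that $|\mu|(\R)\le K_C|\mu(\R)|$ for all $C$-valued measures. We write $a\preceq b$ if $b-a\in C$. The cone is acute exactly when $\<L(a),L(b)\>\ge0$ for all $a,b$. Up to an isometry and a constant factor, Pauli's lift is $v\mapsto(v,|v|)$.

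Reflectors are labeled by $z\in Z=[z_0,z_1]$. Fix $\kappa\ge1$, a compact interval $U\supseteq Z$, and a $C^1$ bijection $H:U\to\Om$ with $\kappa^{-1}\le H'\le\kappa$. The admissible moveouts form the convex set
\[
\Sc=\{s\in C^1(Z):\ \kappa^{-1}\le1+s'\le\kappa,\ (\id+s)(Z)\subseteq U\}.
\]
There are $N\ge2$ traces, with parameters $0\le\xi_1<\dots<\xi_N\le1$ and weights $w_j>0$ of sum one. The reflector $z$ arrives on trace $j$ at time
\begin{equation}\label{eq:moveout}
T^s_j(z)=H\big(z+\xi_js(z)\big),\qquad\text{so that}\quad \kappa^{-2}\le (T_j^s)'\le\kappa^2 .
\end{equation}

\begin{example}
Let $t_0>0$ be the zero offset time, $x$ the offset and $v_{\rm rms}$ the root mean square velocity. The hyperbolic moveout $(t_0^2+x^2/v_{\rm rms}^2)^{1/2}$ is obtained with $z=t_0^2$, $\xi=x^2/x_{\max}^2$, $s=x^2_{\max}/v_{\rm rms}^2$ and $H=\sqrt{\cdot}$. The bound on $s'$ says that events do not cross and have bounded stretch. The choice $H=\id$, $(\xi_1,\xi_2)=(0,1)$ describes two plane waves in a layered medium exactly, with intercept times $z$ and $z+s(z)$.
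\end{example}

A reflectivity $r\in L^1(Z;\R^n)$ produces the traces $u_j=(T_j^s)_\#r$, that is $u_j(T_j^s(z))\,(T_j^s)'(z)=r(z)$. Given lifted data $\nu_j\in\Mc(\Om;V)$, we study
\begin{equation}\label{eq:J}
J(s,r)=\sum_jw_j\,\Tc\big(L((T_j^s)_\#r),\nu_j\big),\qquad \Jc(s)=\inf_rJ(s,r).
\end{equation}
The data are \emph{exact} if $\nu_j=L((T_j^{s_*})_\#r_*)$ for some $s_*\in\Sc$ and $r_*\in L^1$. Once $s$ and $s_*$ are given, we set
\[
e=s_*-s,\qquad s^\eta=s+\eta e,\qquad O=\{z\in Z:e(z)\ne0\}.
\]
Extend $s_*$ by constants outside $Z$, and let $\zeta(\xi,z)\in\R$ be the solution $y$ of
\begin{equation}\label{eq:zeta}
y+\xi s_*(y)=z+\xi s(z),\qquad 0\le\xi\le1 .
\end{equation}
Thus $\zeta_j(z)=\zeta(\xi_j,z)$ is the true reflector that the trial reflector $z$ meets on trace $j$. The function $\zeta$ is continuous and increasing in $z$, and $\zeta(\xi,z)=z$ if $\xi=0$ or $z\notin O$. If $z\in O$, two values of $\xi$ cannot give the same $y$, and $\zeta(1,z)-z$ has the sign of $-e(z)$. Hence
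\begin{equation}\label{eq:zetamono}
\xi\mapsto e(z)\,\zeta(\xi,z)\quad\text{is strictly decreasing for } z\in O .
\end{equation}

The next two lemmas hold for any increasing bi-Lipschitz maps $T_j:Z\to\Om$.

\begin{lemma}\label{lem:relax}
The infimum in \eqref{eq:J} equals $\min_{\mu\in\Mc(Z;C)}\sum_jw_j\Tc((T_j)_\#\mu,\nu_j)$.
\end{lemma}
\begin{proof}
By homogeneity, $L((T_j)_\#r)=(T_j)_\#L(r)$. Given $\mu$, cut $Z$ into short cells. The mass of each cell is a finite sum of values of $L$, so that there is a piecewise constant $r$ for which $L(r)$ and $\mu$ give the same mass to each cell. Then $W((T_j)_\#L(r),(T_j)_\#\mu)$ tends to zero with the cell size. The minimum exists because the costs are weakly-* lower semi-continuous, and constant potentials bound $|\mu(Z)|$, hence $|\mu|(Z)$, on sublevel sets.
\end{proof}

\begin{lemma}\label{lem:pin}
Let $\Tc$ be $W$ or $\Tc_1^\lambda$. Assume that $Z\subseteq\Om$, $T_1=\id$, $w_1\ge1/2$, $\nu_1\in\Mc(Z;C)$, and that all the $T_j$ are $1$-Lipschitz. Then $\mu=\nu_1$ is a minimizer in Lemma \ref{lem:relax}.
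\end{lemma}
\begin{proof}
These costs satisfy the triangle inequality and, by their dual form, do not increase under $1$-Lipschitz maps. Thus $\Tc((T_j)_\#\nu_1,\nu_j)\le\Tc((T_j)_\#\mu,\nu_j)+\Tc(\mu,\nu_1)$. Sum over $j\ge2$ with weights $w_j$, and use $\sum_{j\ge2}w_j\le w_1$.
\end{proof}

Finally, if $\mu$ and all the $\nu_j$ have the same total mass $M_0$, then
\begin{equation}\label{eq:cost}
\sum_jw_jW((T_j)_\#\mu,\nu_j)=\sum_jw_j\int_Z|F_\mu-F_{\nu_j}\circ T_j|\,T_j'\d z+\text{const},
\end{equation}
where the constant does not depend on $\mu$. Since atoms at $z_0$ and $z_1$ are allowed, every $\preceq$-nondecreasing function $F$ on $Z$ with $0\preceq F\preceq M_0$ is a competitor for $F_\mu$.

\section{Absence of spurious minima for acute cones}\label{sec:cone}

In this section the data are exact. We write $\mu_*=L(r_*)$, $F_*=F_{\mu_*}$ and $M_*=\mu_*(Z)$. The function $F_*$ is continuous.

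\subsection{Balanced case}

We first describe the mechanism formally. Consider a piece of the trial measure $\mu$, located at $z$ and directed along $v\in C$. Trace $j$ pushes it with a force that has the sign of $\<F_\mu(z)-F_*(\zeta_j(z)),v\>$. If the cone is acute, then $\<F_*,v\>$ is nondecreasing, however fast $r_*$ oscillates. By \eqref{eq:zetamono}, the forces change sign at most once across the traces. If $\mu$ is optimal, their resultant vanishes. They therefore exert a torque on the moveout curve, and this torque turns it towards the true one. The last step is the classical argument behind Chebyshev's sum inequality. In the proof we must also deal with atoms and with the lack of smoothness, and exclude that all the forces vanish. The latter is delicate for Pauli's lift, whose cone contains orthogonal directions.

\begin{theorem}\label{thm:main}
Assume that $C\subseteq C^*$, that $\Tc=W$ and that the data are exact. Let $s\in\Sc$. If $s=s_*$ on the support of $r_*$, then $\Jc(s)=0$. Otherwise $\eta\mapsto\Jc(s^\eta)$ is strictly decreasing on $[0,1]$.

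In particular, on any convex subset of $\Sc$ containing $s_*$, every local minimizer of $\Jc$ is global and agrees with $s_*$ on the support of $r_*$.
\end{theorem}
\begin{proof}
The first claim follows by taking $r=r_*$. We assume from now on that $|\mu_*|(O)>0$.

\emph{Step 1: first variation.} For $0<\theta\le1$ let $|a|_\theta=(|a|^2+\theta^2)^{1/2}$. Define $\Jc_\theta$ as in Lemma \ref{lem:relax}, with the cost $\int_\Om|F_\alpha-F_\nu|_\theta$ and the constraint $\mu(Z)=M_*$. Then $|\Jc_\theta-\Jc|\le\theta\ell$, and $\eta\mapsto\Jc_\theta(s^\eta)$ is Lipschitz.

Fix $\eta<1$ and a minimizer $\mu$ for $\Jc_\theta(s^\eta)$. In this proof $T_j$ and $\zeta_j$ refer to $s^\eta$. Since $s_*-s^\eta=(1-\eta)e$, property \eqref{eq:zetamono} still holds. Set
\[
F=F_\mu,\quad \bar F(z)=\tfrac12\big(F(z-)+F(z)\big),\quad v=\frac{\mathrm d\mu}{\mathrm d|\mu|}\in C,\quad G_j=F_{\nu_j}\circ T_j=F_*\circ\zeta_j .
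\]
Let $Q$ be the quantile function of $|\mu|$ and $P(m)=\int_0^mv\circ Q$, so that $F=P\circ F_{|\mu|}$. For every increasing continuous $T:Z\to\Om$,
\[
\int_\Om|F_{T_\#\mu}-F_{\nu_j}|_\theta=\int_\Om|F_{\nu_j}|_\theta+\int_0^{|\mu|(Z)}\!\!\int_{T(Q(m))}^{\max\Om}\partial_m|P(m)-F_{\nu_j}(t)|_\theta\d t\d m .
\]
The last integrand is bounded by one and is continuous in $t$. Hence, along a family of such maps $T=T_j+\tau X+o(\tau)$, the derivative at $\tau=0$ is $-\int Xf_j\d|\mu|$, where
\begin{equation}\label{eq:force}
f_j(z)=\frac{2\,a_j(z)}{|F(z-)-G_j(z)|_\theta+|F(z)-G_j(z)|_\theta},\qquad a_j=\<\bar F-G_j,v\> .
\end{equation}
At an atom $z$, this expression is obtained by integrating in $m$ over $\{Q=z\}$. The denominators are bounded above uniformly in $\theta$ and $\eta$.

Compare $\mu$ with $(\id+\tau\psi)_\#\mu$ for small $\tau>0$, where $\psi\in C^1(Z)$ and $\psi(z_0)\ge0\ge\psi(z_1)$. This corresponds to $X=T_j'\psi$. It shows that the resultant
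\[
b=\sum_jw_jT_j'f_j
\]
vanishes $|\mu|$-a.e.\ in $(z_0,z_1)$, that $b(z_0)\le0$ if $z_0$ is an atom, and that $b(z_1)\ge0$ if $z_1$ is an atom. If $z_0$ is an atom and $e(z_0)>0$, then all the $G_j(z_0)$ vanish and all the $f_j(z_0)$ are positive, which is impossible. In the same way, $z_1$ is not an atom if $e(z_1)<0$. In all cases,
\begin{equation}\label{eq:eb}
e\,b\ge0\qquad|\mu|\text{-a.e.}
\end{equation}

\emph{Step 2: the torque.} We have $\partial_\eta T_j=T_j'\,\chi(\xi_j)\,e$, where $\chi(\xi)=\xi/(1+\xi(s^\eta)'(z))$ satisfies $\chi(0)=0$ and $\chi'\ge\kappa^{-2}$. Keeping $\mu$ as a competitor, we bound the upper right Dini derivative with respect to $\eta$:
\[
D^+\Jc_\theta(s^\eta)\le-\int\Theta\d|\mu|,\qquad\Theta=\sum_jw_jT_j'\,\chi(\xi_j)\,ef_j .
\]
Since $C\subseteq C^*$, the function $\<F_*(\cdot),v(z)\>$ is nondecreasing. By \eqref{eq:zetamono}, the numbers $ea_j$ are nondecreasing in $j$. Suppose that they do not all vanish. By \eqref{eq:eb} there is a first index $k$ with $ea_k>0$. If $k=1$, all the terms of $\Theta$ are nonnegative, and the last one controls $\max_j|ea_j|$. If $k\ge2$, take $\xi_c=(\xi_{k-1}+\xi_k)/2$ and write
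\begin{equation}\label{eq:torque}
\Theta=\chi(\xi_c)\,eb+\sum_jw_jT_j'\,|\chi(\xi_j)-\chi(\xi_c)|\,|ef_j| .
\end{equation}
In both cases we obtain, with $\gamma>0$ independent of $\theta$ and $\eta$,
\begin{equation}\label{eq:dini}
D^+\Jc_\theta(s^\eta)\le-\gamma\int|e|\max_j|a_j|\d|\mu| .
\end{equation}
Thus $\Jc_\theta(s^\eta)$ is nonincreasing in $\eta$, and so is $\Jc(s^\eta)$.

Assume by contradiction that $\Jc(s^\eta)$ is constant on some $[\eta_1,\eta_2]$ with $\eta_1<\eta_2<1$. The total decrease of $\Jc_\theta$ on this interval tends to zero with $\theta$. Hence there are $\eta_\theta\in[\eta_1,\eta_2]$ and minimizers $\mu_\theta$ for which the integral in \eqref{eq:dini} tends to zero. Along a subsequence, $\eta_\theta\to\eta$ and $\mu_\theta\to\mu$ weakly-*. The functions $F$ converge boundedly a.e., and the $G_j$ converge uniformly. Therefore $\mu$ is a minimizer for $\Jc(s^\eta)$. By the product rule in $BV$, we have $a_j|\mu|=\frac12(|F|^2)'-\<G_j,\mu\>$ as measures on $\R$. These measures are bounded, and the right hand side passes to the limit in distributions. From now on all the symbols refer to the limit, which satisfies
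\begin{equation}\label{eq:zero}
\<\bar F-G_j,v\>=0\qquad|\mu|\text{-a.e.\ in }O,\quad\text{for all } j .
\end{equation}

\emph{Step 3: $\mu$ vanishes on $O$.} If $z\in O$ is an atom, \eqref{eq:zero} gives
\[
|F(z\pm)-G_j(z)|^2=|\bar F(z)-G_j(z)|^2+\tfrac14|\mu(\{z\})|^2\qquad\text{for all }j.
\]
Replacing $F$ by the constant $\bar F(z)$ on a small neighborhood of $z$ in $Z$ then lowers \eqref{eq:cost}. So $\mu$ has no atom in $O$.

Suppose that $|\mu|(O)>0$. Let $\zeta^-=\min_j\zeta_j$ and $\zeta^+=\max_j\zeta_j$, so that $\zeta^-<\zeta^+$ in $O$. Choose an interval $[p,p']\subset O$ with $\mu([p,p'])\neq0$, so short that some $y$ satisfies $\zeta^-\le y\le\zeta^+$ on it. Let $S^+(z)$ and $S^-(z)$ be the linear spans of the values of $\mu_*$ on the Borel subsets of $[y,\zeta^+(z)]$ and of $[\zeta^-(z),y]$. These are monotone families of subspaces of $V$, so that they change finitely many times. Since $\mu$ has no atom in $O$, we may shrink $[p,p']$ and assume that they are constant. Let $S$ be their sum.

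Subtracting the equations \eqref{eq:zero} for $j=1$ and $j=N$ gives $\<\mu_*([\zeta^-,\zeta^+]),v\>=0$. By acuteness, every subset of $[\zeta^-,\zeta^+]$ contributes a nonnegative amount to this product. Hence $v\perp S$, $|\mu|$-a.e.\ in $[p,p']$. As $G_j-F_*(y)\in S$, equation \eqref{eq:zero} now reads $\<F-F_*(y),v\>=0$. Thus $|F-F_*(y)|$ is constant on $[p,p']$. Put $A=(F(p)+F(p'))/2$. Since $F(z)-A\perp S$, for $z\in[p,p']$ we get
\[
|F(z)-G_j(z)|^2-|A-G_j(z)|^2=|F(z)-F_*(y)|^2-|A-F_*(y)|^2=\tfrac14|F(p')-F(p)|^2>0 .
\]
Replacing $F$ by $A$ on $(p,p')$ lowers \eqref{eq:cost}, a contradiction.

\emph{Step 4: conclusion.} By Step 3, $F$ is constant on each connected component of $O$. We define a competitor $\tilde F$. Outside $O$, where every $G_j$ equals $F_*$, set $\tilde F=F_*$. On a component with endpoints $p<p'$, let $\tilde F$ be the projection of $F$ onto the closed convex set $\{a:F_*(p)\preceq a\preceq F_*(p')\}$. This set contains the values of all the $G_j$ on the component, because $\zeta_j$ is increasing and fixes $Z\setminus O$, while $F_*(z_0)=0$ and $F_*(z_1)=M_*$. So $\tilde F$ is $\preceq$-nondecreasing and $|\tilde F-G_j|\le|F-G_j|$. It is therefore a minimizer too.

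Since $|\mu_*|(O)>0$, some component has $F_*(p)\ne F_*(p')$. The value $A$ of $\tilde F$ there differs from one of these two vectors, say from $F_*(p)$, the other case being symmetric. Then $p\notin O$, for otherwise $p=z_0$ and $A=0=F_*(p)$. Hence $G_j(z)\to F_*(p)$ as $z\downarrow p$, for all $j$. Replacing $A$ by $F_*(p)$ on a short interval to the right of $p$ lowers \eqref{eq:cost}. This contradiction ends the proof.
\end{proof}

\subsection{Unbalanced case}

A wrong reflectivity generally has a wrong lifted mass, and this is why a finite $\lambda$ is needed in practice. We show that the one-homogeneous penalization is exact.

\begin{theorem}\label{thm:unbal}
Assume that $C\subseteq C^*$, that the data are exact, that $M_*\neq0$, and that $C$ contains the ball of center $M_*$ and radius $\rho|M_*|>0$ in the linear span of $C$. If
\[
\lambda\ge\big(2+(K_C+1)/\rho\big)\,\ell,
\]
then $\Tc^\lambda_1$ and $W$ define the same function $\Jc$, and the conclusions of Theorem \ref{thm:main} hold for $\Tc_1^\lambda$. For Pauli's lift and $r_*\neq0$ of zero mean, $\lambda\ge6\ell$ suffices.
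\end{theorem}
\begin{proof}
One inequality follows from $\Tc_1^\lambda\le W$. For the other, let $\mu\in\Mc(Z;C)$ and $D=\mu(Z)-M_*$. If $D=0$ the two costs agree. Otherwise set $\tau=|D|/(|D|+\rho|M_*|)$, and let $\tilde\mu$ be $(1-\tau)\mu$ plus an atom $\tau(M_*-\rho|M_*|D/|D|)\in C$ at $z_0$. Then $\tilde\mu(Z)=M_*$. Since $\rho\le1$, we have $\tau(|M_*|+|D|)\le|D|/\rho$, so that
\[
|\tilde\mu-\mu|(Z)\le\big(1+(K_C+1)/\rho\big)|D| .
\]
Let $\psi$ be an optimal potential for $W((T^s_j)_\#\tilde\mu,\nu_j)$, normalized so that $|\psi|\le\ell$. Testing \eqref{eq:dual} with $\psi+(\lambda-\ell)D/|D|$ gives
\[
\Tc_1^\lambda((T^s_j)_\#\mu,\nu_j)\ge W((T^s_j)_\#\tilde\mu,\nu_j)+(\lambda-\ell)|D|-\ell\,|\tilde\mu-\mu|(Z)\ge W((T^s_j)_\#\tilde\mu,\nu_j).
\]
For Pauli's lift and $\int r_*=0$, the vector $M_*$ lies on the axis of the Lorentz cone. One can then take $K_C=\sqrt2$ and $\rho=1/\sqrt2$.
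\end{proof}

\subsection{Necessity of the assumptions}

In this subsection $Z=[0,1]$, $H=\id$, $s_*=0$, and there are two traces of equal weight with $(\xi_1,\xi_2)=(0,1)$. If $s'\le0$, Lemma \ref{lem:pin} gives
\begin{equation}\label{eq:two}
\Jc(s)=\tfrac12\Tc\big((\id+s)_\#\mu_*,\mu_*\big).
\end{equation}

\begin{proposition}\label{prop:conv}
Let $L$ be a lift whose cone is not acute. There are $\kappa$, $\Om$, exact data, and a segment in $\Sc$ with endpoint $s_*$, on which $\Jc$ has a local minimizer that is not global. This holds for $W$, and for $\Tc^\lambda_1$ with any $\lambda\ge\ell$.
\end{proposition}
\begin{proof}
Take values $A,B$ of $L$ with $\<A,B\><0$. After scaling $B$ down, there is $\alpha>0$ with $(1+\alpha)|A+B|<|A|$. Let $\tau_0=1/(1+\alpha)<\tau_1<1$, $\kappa=1/(1-\tau_1)$ and $U=\Om=[-\alpha,1]$. Consider $s_\tau(z)=-\tau(\alpha+z)$ for $0\le\tau\le\tau_1$. If $\mu_*$ consists of an atom $A$ at $0$ and an atom $B$ at $1$, then \eqref{eq:two} gives
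\[
2\Jc(s_\tau)=(1-\tau)|A|+\big((1+\alpha)\tau-1\big)|A+B|+|B|,\qquad\tau_0\le\tau\le\tau_1 .
\]
This is positive and strictly decreasing. Spreading the atoms over short intervals yields a measure $L(r_*)$, and changes $\Jc$ by a uniformly small amount. The minimum over $[\tau_0,\tau_1]$ is then still positive, and is not attained at $\tau_0$.
\end{proof}

In particular, the lift $v\mapsto(v,\beta|v|)$ has the property of Theorem \ref{thm:main} for all data and all $\kappa$ if and only if $\beta\ge1$. Pauli's lift lies exactly at the threshold.

\begin{example}[Cycle skipping without a lift, or for small $\lambda$]\label{ex:small}
Let $U=\Om=[0,2]$, $L(u)=(u_+,u_-)$ and $r_*(z)=\operatorname{sign}\sin(2\pi kz)$, with $k$ a large integer. Consider the constant moveouts $s=\tau\in[0,1]$ and the cost $\Tc_1^\lambda$.

For $\tau=1/k$, the two measures in \eqref{eq:two} differ on two periods only, and $2\Jc\le2\lambda/k$. For $\tau=1/(2k)$ and $\tau=3/(2k)$, their difference has density $\pm(1,-1)$ on at least $2k-3$ half periods. A tent potential on each of these gives $2\Jc\ge\sqrt2\,(2k-3)/(16k^2)$. If $\lambda\le\ell/25$ and $k$ is large, there is thus a spurious local minimizer between these two shifts. A guarantee for all reflectivities requires $\lambda$ of the order of the recording time, even when the displacements are much smaller.

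Without a lift, \eqref{eq:two} holds with $r_*$ in place of $\mu_*$. The lower bound at half periods remains true. At $\tau=1/k$ the cost is $O(k^{-2})$, because each period has zero mean. The Kantorovich--Rubinstein misfit therefore has such a minimizer for every $\lambda$, when $k$ is large. So does least squares, for which $\Jc=\frac14\|r_*(\cdot-\tau)-r_*\|_{L^2}^2$.
\end{example}

\section{Frequency independent estimates and perturbed data}\label{sec:quant}

We now consider linearly polarized traces $u_j(t)\,\mathbf n_j$, where $u_j$ is scalar and $\mathbf n_j$ is a known unit vector. Acoustic plane waves are of this type. Pauli's lift maps $u\mathbf n$ to $u_+L(\mathbf n)+u_-L(-\mathbf n)$, and these two matrices are orthogonal and have the same norm. We may thus take
\[
V=\R^2,\qquad C=\R_+^2,\qquad L(u)=(u_+,u_-).
\]
This is the sign splitting of \cite{EF}, with the two parts coupled by the Euclidean norm. Components are denoted by a superscript $i\in\{+,-\}$.

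\subsection{A descent inequality}

Let $s_*\in\Sc$, $\mu_*\in\Mc(Z;C)$, $\ve\ge0$ and $0\le h\le\ell$, and set $\nu_j^*=(T_j^{s_*})_\#\mu_*$. We say that the data are \emph{$(\ve,h)$-close} to $(s_*,\mu_*)$ if
\begin{equation}\label{eq:close}
F^i_{\nu_j^*}(t-h)-\ve\le F^i_{\nu_j}(t)\le F^i_{\nu_j^*}(t+h)+\ve\qquad\text{for all }t\in\R,\ i,\ j .
\end{equation}

\begin{example}
Let the recorded traces be $\sum_ka_k\psi(t-t_{jk})+n_j(t)$. Assume that the wavelet $\psi$ is supported in $[-h_1,h_1]$, that the pulses are disjoint and lie in $\Om$, that $|t_{jk}-T_j^{s_*}(y_k)|\le h_2$, and that $\|n_j\|_{L^1}\le\ve$. Then \eqref{eq:close} holds with $h=h_1+h_2$, where $\mu_*$ has an atom $\int L(a_k\psi)$ at each $y_k$. Thus $h$ accounts for an unstretched wavelet and for non-hyperbolic arrivals, and $\ve$ accounts for noise, multiples and amplitude variations.
\end{example}

The total mass, the aperture and the moveout error are defined by
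\[
M=(\mu_*^++\mu_*^-)(Z),\qquad\mathfrak a=\min_{\xi}\sum_jw_j|\xi_j-\xi|>0,\qquad E(s)=\int|s-s_*|\d(\mu_*^++\mu_*^-).
\]

\begin{theorem}\label{thm:quant}
Let $L(u)=(u_+,u_-)$, and let the data be $(\ve,h)$-close to $(s_*,\mu_*)$. Take either $\Tc=\Tc_1^\lambda$ with $\lambda\ge3\ell$ and $\ve_1=\ve$, or $\Tc=\Tc_2^\lambda$ with $\lambda>0$ and $\ve_2=\ve+\ell^2/\lambda$. Set $\beta=\ve_q\ell+hM$. There are $\gamma,K>0$, depending only on $\kappa$ and $\mathfrak a$, such that
\begin{equation}\label{eq:descent}
\Jc(s^\eta)\le\Jc(s)-\eta\,\big(\gamma E(s)-K\beta\big)\qquad\text{for all }s\in\Sc,\quad 0<\eta\le\kappa^{-9}/4 .
\end{equation}
If $q=1$ and $\ve=h=0$, then moreover $\gamma E\le\Jc\le\kappa E$ on $\Sc$.
\end{theorem}

The proof pivots each trial event about the offset at which it crosses a true event. We fix $s$, and write $\Delta=|e|$, $T_j=T_j^s$ and $T_j^*=T_j^{s_*}$. The function $\Delta$ is $\kappa$-Lipschitz and bounded by $\kappa\ell$. The set
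\[
I(z)=\{\zeta(\xi,z):0\le\xi\le1\}\cap Z=[\underline y(z),\overline y(z)]
\]
contains $z$, and its endpoints are continuous and nondecreasing in $z$.

\begin{lemma}\label{lem:pivot}
Let $z\in Z$, $y\in I(z)$, $0<\eta<1$ and $\rho_j=|T_j^*(y)-T_j(z)|$. Then
\begin{equation}\label{eq:rho}
\rho_j\le\kappa^2\min\{\Delta(y),\Delta(z)\},\qquad\sum_jw_j\rho_j\ge\kappa^{-2}\mathfrak a\,\Delta(y).
\end{equation}
Moreover there is $z'\in Z$, depending measurably on $(z,y)$, such that for all $j$
\[
T_j^{s^\eta}(z')=T_j(z)+k_j\big(T_j^*(y)-T_j(z)\big),\qquad\kappa^{-4}\eta\le k_j\le\kappa^4\eta .
\]
\end{lemma}
\begin{proof}
Let $g=\id+s$ and $g_*=\id+s_*$. The affine function $\xi\mapsto y+\xi s_*(y)-z-\xi s(z)$ vanishes at some $\xi_c\in[0,1]$. Its end values $y-z$ and $g_*(y)-g(z)$ thus have opposite signs, and its modulus is $d\,|\xi-\xi_c|$ with $d=|y-z|+|g_*(y)-g(z)|$. If $d=0$, take $z'=z$. Otherwise assume that $y\ge z$ and $g_*(y)\le g(z)$; the other case only reverses the signs.

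For $k\in[0,1]$ put $x_k=z+k(y-z)$ and $b_k=g(z)+k(g_*(y)-g(z))$. Then
\[
A(k)=g(x_k)-b_k\in[\kappa^{-1},\kappa]\,kd,\qquad B(k)=b_k-g_*(x_k)\in[\kappa^{-1},\kappa]\,(1-k)d .
\]
Since $\Delta(y)=A(1)$ and $\Delta(z)=B(0)$, the bounds on $H'$ give \eqref{eq:rho}. The function $A$ is increasing and $B$ is decreasing. So there is a unique $k$ with $(1-\eta)A(k)=\eta B(k)$, and it lies in $[\kappa^{-2}\eta,\kappa^2\eta]$. For $z'=x_k$ this equation says that $z'+s^\eta(z')=b_k$. Hence $z'+\xi s^\eta(z')=(1-k)(z+\xi s(z))+k(y+\xi s_*(y))$ for all $\xi$. It remains to apply $H$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:quant}]
Let $\mu$ be a minimizer for $\Jc(s)$, and let $\delta_j,\phi_j$ be optimal in \eqref{eq:primal} and \eqref{eq:dual}. The constant $K$ may change from line to line.

\emph{Step 1: the mass defect is small.} Let $D=\mu(Z)-\mu_*(Z)$ and $D_j=\delta_j(\Om)=\mu(Z)-\nu_j(\Om)$, so that $|D_j^i-D^i|\le\ve$. The potential $\phi_j$ stays within distance $\ell$ of any average $\bar\phi_j$ of its values. If $q=1$ and $\delta_j\neq0$, averaging with respect to $|\delta_j|$ gives
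\[
\bar\phi_j=\lambda D_j/|\delta_j|(\Om),\qquad|\bar\phi_j|\ge\lambda-\ell\ge2\ell,\qquad|\delta_j|(\Om)\le\tfrac32|D_j| .
\]
If $q=2$, averaging over $\Om$ gives $\bar\phi_j=\lambda D_j/\ell$ and $|\delta_j|(\Om)\le|D_j|+\ell^2/\lambda$.

Let $D^i$ be the component of largest modulus, and suppose that $|D^i|>4\ve_q$. Then each $D_j^i$ has the sign of $D^i$, and
\[
|D_j^i|>3\ve_q,\qquad|D_j^i|\ge\tfrac3{\sqrt{34}}|D_j|>\tfrac12|D_j| .
\]
In both cases $|\bar\phi^i_j|>\ell$, so that $\phi_j^i$ has the sign of $D^i$ everywhere. Remove a little mass from $\mu^i$ if $D^i>0$, and add a little if $D^i<0$. The strict inequalities persist, so that the new optimal potentials have the same sign. Testing the old problem with them shows that the cost has strictly decreased, which is impossible.

Thus $|D^\pm|\le4\ve_q$ and $|\delta_j|(\Om)\le11\ve_q$. The corrected data $\tilde\nu_j=\nu_j+\delta_j$ have mass $\mu(Z)$ and are $(\bar\ve,h)$-close to $(s_*,\mu_*)$, where $\bar\ve=12\ve_q$. We keep the $\delta_j$ fixed from now on. Then $\mu$ minimizes the balanced cost \eqref{eq:cost} for the data $\tilde\nu_j$, and it suffices to lower this cost by the amount claimed.

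\emph{Step 2: each trial event crosses its target.} Write $F=F_\mu$, $F_*=F_{\mu_*}$ and $h'=\kappa^2h$. By \eqref{eq:close}, every $F^i_{\tilde\nu_j}(T_j(z))$ lies between
\[
A^i(z)=F_*^i\big((\underline y(z)-h')-\big)-\bar\ve\qquad\text{and}\qquad B^i(z)=F_*^i\big(\overline y(z)+h'\big)+\bar\ve .
\]
These functions are nondecreasing, with $A^i\le\mu^i(Z)$ and $B^i\ge0$. Projecting $F^i$ onto $[A^i,B^i]$ gives a competitor in \eqref{eq:cost}, which is strictly better unless $A^i\le F^i\le B^i$ a.e. By one-sided continuity, $A^i(z)\le F^i(z-)\le F^i(z)\le B^i(z)$ for all $z\in Z$. At the ends we use $A^i(z_0)\le0$ and $B^i(z_1)\ge\mu^i(Z)$.

We view $\mu^i$ as a family of particles, labeled by $m\in(0,\mu^i(Z))$ and located at the quantiles $Q^i(m)$. Let $Q_*^i$ be the quantile function of $\mu_*^i$, set to $z_1$ for $m>\mu_*^i(Z)$. The \emph{target} $Y^i(m)$ is the point of $I(Q^i(m))$ nearest to $Q_*^i(m)$. It is nondecreasing in $m$, and
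\begin{equation}\label{eq:target}
F_*^i\big((Y^i(m)-h')-\big)-\bar\ve\le m\le F_*^i\big(Y^i(m)+h'\big)+\bar\ve .
\end{equation}
Indeed, if $Y^i\ge Q_*^i$, the upper bound follows from the definition of $Q_*^i$ and $|D^i|\le\bar\ve$. Otherwise $Y^i=\overline y(Q^i)$, and it follows from $m\le F^i(Q^i)\le B^i(Q^i)$. The lower bound is proved in the same way.

Let $\hat\mu^i$ be the image of $\mathrm dm$ under $Y^i$. By \eqref{eq:target},
\[
F_*^i(y-h')-\bar\ve\le F^i_{\hat\mu}(y)\le F_*^i(y+h')+\bar\ve\qquad\text{for all }y .
\]
So the $\tilde\nu_j$ are $(\hat\ve,\hat h)$-close to $(s_*,\hat\mu)$, with $\hat\ve=2\bar\ve$ and $\hat h=(1+\kappa^4)h$. Define $\hat M$ and $\hat E$ as $M$ and $E(s)$, with $\hat\mu$ in place of $\mu_*$. We have $\sum_i\int_Z|F^i_{\hat\mu}-F^i_*|\le2h'M+2\bar\ve\kappa\ell$. An integration by parts against $\Delta$, and the bound $h\le\ell$, give
\begin{equation}\label{eq:hat}
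|\hat E-E(s)|\le K\beta,\qquad\hat\ve\ell+\hat h\hat M\le K\beta .
\end{equation}

\emph{Step 3: moving the particles.} Apply Lemma \ref{lem:pivot} to each particle, with $z=Q^i(m)$ and $y=Y^i(m)$. The new positions $z'$ define our competitor for $s^\eta$. Fix a trace $j$. On it, the particle has an old time $t(m)=T_j(z)$, a target time $t^*(m)=T_j^*(y)$ and a new time $t'(m)$. Let $S(m)$ be the segment between $t(m)$ and $t^*(m)$, and $\rho(m)$ its length. The particle moves along $S(m)$, by a fraction between $\kappa^{-4}\eta$ and $\kappa^4\eta\le1/4$ of its length.

We move the two components one after the other. While moving component $i$, let $\sigma(t)$ be the current difference between the synthetic and the data distribution functions of the other component. Set
\[
f(m,t)=\frac{m-F^i_{\tilde\nu_j}(t)}{\big((m-F^i_{\tilde\nu_j}(t))^2+\sigma(t)^2\big)^{1/2}},
\]
with $0/0=0$. Up to a fixed term, the cost density at time $t$ is $\int_0^xf(m,t)\d m$, where $x$ is the mass that has arrived by that time. Since $f$ is nondecreasing in $m$, this is at most the integral of $f$ over the set of labels that have arrived. Equality holds for the old times, which are ordered. Therefore the cost of trace $j$ changes by at most
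\begin{equation}\label{eq:work}
-\int\!\!\int_{t(m)}^{t'(m)}f(m,t)\d t\d m .
\end{equation}

Let $\hat G(t)$ be the measure of $\{m:t^*(m)\le t\}$, and let $\Gamma(m)=|m-\hat G(\bar t)|$, where $\bar t$ is the midpoint of $S(m)$. Suppose that $\rho(m)>4\hat h$. Then every time $t$ swept by the particle lies on the near side of $\bar t$, at distance more than $\hat h$ from it. By closeness, and because $t^*$ is nondecreasing,
\begin{equation}\label{eq:push}
\operatorname{sign}\big(t^*(m)-t(m)\big)\,\big(m-F^i_{\tilde\nu_j}(t)\big)\ge\Gamma(m)-\hat\ve .
\end{equation}
Few particles have a small $\Gamma$. Indeed $|m-\hat G(t)|\le\Gamma(m)$ for all $t$ strictly between $\bar t$ and $t^*(m)$. By Fubini's theorem, for every Borel function $\psi\ge0$,
\begin{equation}\label{eq:cover}
\int_{\{m:\ \Gamma(m)\le\inf_{S(m)}\psi\}}\rho(m)\d m\le2\int_\Om\big|\{m:|m-\hat G(t)|\le\psi(t)\}\big|\d t\le4\int_\Om\psi .
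\end{equation}

\emph{Step 4: the coupling between the components.} A large $\sigma$ would make the force $f$ small. By closeness, $|\sigma(t)|$ is at most $\hat\ve$ plus the mass of the particles of the other component whose segment meets $[t-\hat h,t+\hat h]$. This holds both before and after they have moved.

Let $t$ be swept by the particle $m$ located at $z$, and let $\tilde y$ be the target of one of these other particles. By \eqref{eq:rho} and $|T_j-T_j^*|\le\kappa\Delta$,
\[
\kappa^{-2}|z-\tilde y|\le|T_j(z)-T_j(\tilde y)|\le\kappa^6\eta\,\Delta(z)+\hat h+2\kappa^2\Delta(\tilde y).
\]
Since $\Delta$ is $\kappa$-Lipschitz and $\kappa^9\eta\le1/4$, it follows that $\Delta(z)\le K(\Delta(\tilde y)+\hat h)$. Hence the whole segment $S(m)$ lies within distance $K_0(\Delta(\tilde y)+\hat h)$ of $T_j^*(\tilde y)$, where $K_0\ge1$ depends only on $\kappa$.

Let $R(t)$ be the mass of all the particles whose target $\tilde y$ satisfies $|t-T^*_j(\tilde y)|\le K_0(\Delta(\tilde y)+\hat h)$. We have shown that
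\begin{equation}\label{eq:R}
|\sigma(t)|\le\hat\ve+\inf_{S(m)}R\quad\text{for $t$ swept by $m$},\qquad\text{and}\qquad\int_\Om R\le2K_0(\hat E+\hat h\hat M).
\end{equation}

\emph{Step 5: summation.} Let $\theta=\mathfrak a/(32K_0\kappa^2)\le1$. Call a particle \emph{good} on trace $j$ if $\rho>4\hat h$ and $\Gamma>2\hat\ve+\theta\inf_SR$. By \eqref{eq:push} and \eqref{eq:R}, the force on a good particle points towards its target and has modulus at least $\theta/2$. It contributes at most $-\frac12\theta\kappa^{-4}\eta\rho$ to \eqref{eq:work}. By \eqref{eq:rho}, \eqref{eq:cover}, \eqref{eq:R} and \eqref{eq:hat},
\[
\sum_{i,j}w_j\int_{\rm good}\rho\d m\ge\kappa^{-2}\mathfrak a\hat E-4\hat h\hat M-16\hat\ve\ell-16K_0\theta(\hat E+\hat h\hat M)\ge\tfrac12\kappa^{-2}\mathfrak a\,E(s)-K\beta .
\]
By \eqref{eq:push}, a particle contributes a positive amount only if $\rho\le4\hat h$ or $\Gamma\le\hat\ve$. Since $|f|\le1$, \eqref{eq:cover} bounds the sum of these contributions by $\kappa^4\eta\,(4\hat h\hat M+8\hat\ve\ell)\le K\eta\beta$. This proves \eqref{eq:descent}.

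Finally, let $q=1$ and $\ve=h=0$. Then $\delta_j=0$ and $\hat\mu=\mu_*$. The $L^1$ distance between two distribution functions equals that between their quantile functions. Hence $\Jc(s)\ge2^{-1/2}\sum_{i,j}w_j\int\rho\d m\ge2^{-1/2}\kappa^{-2}\mathfrak aE(s)$. The competitor $\mu_*$ gives $\Jc(s)\le\kappa E(s)$.
\end{proof}

\subsection{Consequences for local optimization}

Let $\Kc\subset\Sc$ be a finite dimensional compact convex set containing $s_*$, for instance a set of splines. Equip its span with a Euclidean norm that dominates the sup norm, and let $d_\Kc$ be its diameter. Comparing the same measure $\mu$ under two moveouts, and using Step 1, we see that $\Jc$ is Lipschitz with constant $\Lambda=\kappa(M+8\ve_q)$. By a \emph{subgradient} we mean a convex combination of limits of gradients of $\Jc$ taken in the relative interior of $\Kc$. Inequality \eqref{eq:descent} is a form of weak quasi-convexity in the sense of \cite{HMR}, and the standard argument gives the following.

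\begin{corollary}\label{cor:algo}
Under the assumptions of Theorem \ref{thm:quant}, every local minimizer of $\Jc$ on a convex subset of $\Sc$ containing $s_*$ satisfies $\gamma E(s)\le K\beta$.

Moreover, let $s_0\in\Kc$ be arbitrary, and let $s_{k+1}$ be the projection onto $\Kc$ of $s_k-\tau\omega_k$, where $\omega_k$ is a subgradient at $s_k$ and $\tau=d_\Kc/(\Lambda\sqrt n)$. Then the average $\bar s$ of $s_0,\dots,s_{n-1}$ satisfies
\[
\gamma E(\bar s)\le K\beta+\Lambda d_\Kc/\sqrt n .
\]
\end{corollary}
\begin{proof}
The first claim is immediate from \eqref{eq:descent}. The same inequality gives $\<\omega,s-s_*\>\ge\gamma E(s)-K\beta$ for gradients, and hence for subgradients, since $E$ is continuous. Thus
\[
\|s_{k+1}-s_*\|^2\le\|s_k-s_*\|^2-2\tau(\gamma E(s_k)-K\beta)+\tau^2\Lambda^2 .
\]
Sum over $k$ and use the convexity of $E$.
\end{proof}

For exact data, the reflectivity need not be eliminated. Given optimal potentials $\phi_j$ at $(s,r)$, put $\Psi=\sum_jw_j\phi_j\circ T_j$. On the set $\{\pm r>0\}$, put $f_j=-(\phi_j^\pm)'\circ T_j$. The adjoint state gradient of $J$ with respect to $r$ is $\pm\Psi^\pm$ on that set. The one with respect to $s$, applied to $e$, is $-\int\Theta|r|\d z$, with $\Theta$ defined from the $f_j$ as in the proof of Theorem \ref{thm:main}. We call $(s,r)$ \emph{stationary} if, for some choice of the potentials, the former vanishes a.e.\ on $\{r\ne0\}$ and the latter is nonnegative.

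\begin{proposition}\label{prop:joint}
Let $L(u)=(u_+,u_-)$, let $\Tc=\Tc_1^\lambda$ with $\lambda\ge3\ell$, and let the data be exact. If $(s,r)\in\Sc\times L^1$ is stationary and $r$ takes both signs, then $r=r_*$, and $s=s_*$ on the support of $r_*$.
\end{proposition}
\begin{proof}
Both $\Psi^+$ and $\Psi^-$ vanish somewhere. The sign argument of Step 1 above then shows that $L(r)$ and $L(r_*)$ have the same mass, and that $\delta_j=0$. Let $\sigma_j=F_{L(r)}-F_*\circ\zeta_j$. Optimality of $\phi_j$ gives $\phi_j'\circ T_j=-\sigma_j/|\sigma_j|$ a.e.\ on $\{\sigma_j\ne0\}$. We use repeatedly that an absolutely continuous function has zero derivative a.e.\ on its zero set. In particular, $b=\sum_jw_jT_j'f_j=0$ a.e.\ on $\{r\ne0\}$.

Consider a.e.\ $z\in O$ with $r(z)>0$. The numbers $e\sigma_j^+$ are nondecreasing in $j$. If one of them vanishes, then $(F_*^+\circ\zeta_j)'(z)=r(z)>0$, so that no other one does. Choose $\xi_c$ to be that $\xi_j$, or else a point between the negative and the positive terms, both of which occur since $b=0$. Then \eqref{eq:torque} holds and gives $\Theta(z)>0$. The same is true where $r<0$. Stationarity forces $r=0$ a.e.\ in $O$.

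Outside $O$ all the $\sigma_j$ are equal. Thus $b=0$ implies $F^\pm_{L(r)}=F_*^\pm$ a.e.\ on $\{\pm r>0\}$, and hence $r=r_*$ a.e.\ on $\{r\ne0\}$. As the lifted masses agree, $r=r_*$. In particular $r_*$ vanishes in $O$.
\end{proof}

\section{Application to exact plane wave kinematics}\label{sec:plane}

With more than two plane waves, the exact arrival times are no longer of the form \eqref{eq:moveout}. Let $z\in Z=\Om=[0,\ell]$ be the vertical two-way time. The unknown velocity is a measurable function $c:Z\to[c_-,c_+]$, with $c_->0$. The plane waves have horizontal slownesses $0=p_1<\dots<p_N<1/c_+$, and
\[
T_j^c(z)=\int_0^z\sqrt{1-p_j^2c(y)^2}\d y .
\]
We define $\Jc(c)$ by \eqref{eq:J}, with exact data generated by $(c_*,r_*)$. If the first trace has enough weight, it determines the reflectivity. This recalls the practice of fixing the reflectivity in time, rather than in depth, while the velocity is updated \cite{CCG,PBM}.

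\begin{theorem}\label{thm:plane}
Assume that $C\subseteq C^*$, that $w_1\ge1/2$, that the data are exact, and that $\Tc$ is $W$ or $\Tc_1^\lambda$ with $\lambda\ge\ell$. Then every local minimizer of $\Jc$ for the $L^2$ norm satisfies $\Jc(c)=0$.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:pin}, $\Jc(c)=\sum_jw_jW((T_j^c)_\#\mu_*,(T_j^{c_*})_\#\mu_*)$, where $\mu_*=L(r_*)$. Fix $0<\eta<1$ and let $T_j^\eta=(1-\eta)T_j^c+\eta T_j^{c_*}$. Denote by $F^0,F^\eta,F^1$ the distribution functions of the images of $\mu_*$ under $T_j^c$, $T_j^\eta$ and $T_j^{c_*}$. For each $t$, the sublevel sets of these three maps are nested intervals, with that of $T_j^\eta$ in the middle. So $F^0(t)-F^\eta(t)$ and $F^\eta(t)-F^1(t)$ lie both in $C$ or both in $-C$. By acuteness,
\[
|F^0-F^1|^2\ge|F^\eta-F^1|^2+|F^0-F^\eta|^2 .
\]
Replacing $T_j^c$ by $T_j^\eta$ thus lowers the cost of trace $j$ strictly, unless $F^0=F^\eta$. In that case, two increasing maps send the positive measure $\<\mathbf e,\mu_*\>$ to the same image, where $\mathbf e$ is interior to $C^*$. They then agree $|\mu_*|$-a.e., and the cost of trace $j$ is zero. Hence, if $\Jc(c)>0$, the maps $T_j^\eta$ have a strictly smaller total cost.

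We realize these maps by chattering, as in optimal control. Cut $Z$ into $k$ equal cells. Let $c_k=c_*$ on the first fraction $\eta$ of each cell, and $c_k=c$ elsewhere. Then $T_j^{c_k}\to T_j^\eta$ uniformly, so that $\Jc(c_k)<\Jc(c)$ for large $k$. Since $\|c_k-c\|_{L^2}\le c_+\sqrt{\eta\ell}$ and $\eta$ is arbitrary, $c$ is not a local minimizer.
\end{proof}

\begin{remark}
The conclusion is weaker than that of Theorem \ref{thm:main}. The perturbations used here are finely layered, and nothing is claimed about minimizers within a fixed space of splines.
\end{remark}

\section{Conclusions}

In the layered model with two-parameter moveout, the condition $C\subseteq C^*$ of \cite{TMM} characterizes the lifts for which the reduced balanced misfit decreases towards the true model, for all exact data and from any admissible starting point. A penalization proportional to the recording time preserves this property when the total lifted mass is interior to the cone, and a small fraction of the recording time does not. For linearly polarized signals, the rate of decrease does not depend on the frequency and is stable under data errors.

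Several questions remain open. We have no frequency independent constant for general polarizations, and for the quadratic penalization we locate the minimizers only up to an error of order $\ell^3/\lambda$ in $E$. Multiples, amplitude variations with offset and an unstretched wavelet are treated as errors in the data, and are not part of the forward model. Lateral heterogeneity and transport across traces are not covered.

\end{document}
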